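# Limits of Fair Policy Comparison by Monotone Value Estimators in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Skewed value estimates can make an agent choose between two policies less reliably than a coin toss. We ask how much of this effect a better estimator can remove. Call an estimator *monotone* if it never ranks a policy above one that is at least as good under all transition probabilities. Call its *fairness* the worst-case probability that it ranks the better of two stationary, possibly randomised, policies strictly higher. Suppose that $n$ state-action pairs have random outcomes, every outcome has probability at least $p\le 1/4$, and every pair is observed $m\ge 1/p$ times. For acyclic MDPs, we prove that the best fairness a monotone estimator can guarantee is $\exp(-\Theta(1+n/(mp)))$. The Bellman estimator guarantees only $\exp(-\Theta(n))$ for every $m\ge108$, with or without potential-based reward shaping. For MDPs with cycles, we give one seven-state example on which every monotone estimator has fairness zero at every sample size.

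## 1 Introduction

A reinforcement learning agent chooses between policies by comparing their estimated values, and unbiased estimates do not make this comparison reliable. Zhang, Tang and Yao [1] traced the difficulty to skewness. Along a chain, the Bellman equation multiplies estimation errors and produces an approximately log-normal estimate. In their example this leads to an inferior policy being chosen about 60% of the time. They proposed two countermeasures: collecting more observations, and balancing positive against negative rewards, possibly by reward shaping [2].

The closest other work is by Doroudi, Thomas and Brunskill [3], from whom we take the word *fair*. They showed that importance sampling can also favour the worse policy, and gave sufficient conditions for fairness. The examples in [1, 3] concern particular estimators, so they leave open whether another estimator would avoid the problem. General impossibility results in statistics do not settle this. Hirano and Porter [4] treat non-differentiable functionals, whereas the value of a fixed policy is smooth. The false confidence theorem [5] concerns additive beliefs, whereas value estimates need not be additive.

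This paper shows that the problem affects every estimator that respects dominance. We call such estimators monotone. They include the Bellman estimator, evaluation in a smoothed or sampled model, posterior means and quantiles of the value, and optimistic or pessimistic values over a confidence set of models.

Let $n,m,p$ be as in the abstract and put $\tau=n/(mp)$. We obtain the following worst-case probabilities of a correct comparison. Random guessing achieves $1/2$.

| MDPs | Estimator | Fairness | Theorem |
|---|---|---|---|
| acyclic | Bellman, $m\ge108$ | $e^{-\Theta(n)}$ | 4.3 |
| acyclic | best monotone | $e^{-\Theta(1+\tau)}$, and at least $\frac12-7\tau^{1/3}$ | 3.3, 4.6 |
| one MDP with cycles, $n=2$ | any monotone | $0$ for every $m$ | 3.5 |

For a corridor of $n$ steps, each survived with probability $p$, the log-normal parameter of [1] is $\sigma^2=n\ln(1+\frac{1-p}{mp})=\Theta(\tau)$. The parameter that describes the skewness of one estimator is therefore, up to constants, the optimal exponent for all monotone estimators. We know of no earlier bound for this class.

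These are worst-case results, and the constants are not optimised. The hard instances for general estimators use randomised policies. In Theorem 3.3 both values are small, although their ratio is exponentially large. In Theorems 3.5 and 4.3 the gap between the policies shrinks as $m$ grows, as it must for any consistent estimator.

Section 3 proves the impossibility results. Section 4 examines the countermeasures of [1] and then constructs an estimator with the optimal exponent.

## 2 Preliminaries

A *task* is the known part of a finite MDP. It specifies the states and actions, the rewards, a discount factor $\gamma\in(0,1)$, a start state $s_0$, and the possible successors of each state-action pair. A terminal state $\bot$ has value zero and is not counted among the states. The task is *acyclic* if no state can be visited twice.

A state-action pair is *uncertain* if it has at least two possible successors. Number these pairs $1,\dots,n$, with successor sets $S_1,\dots,S_n$. A *model* $P$ assigns an arbitrary distribution $P_i$ on $S_i$ to each $i$. It is *$p$-regular* if $P_i(s)\ge p$ for all $i$ and all $s\in S_i$. Throughout, $p\le1/4$.

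Policies are stationary and may be randomised. We write $V^\pi(P)$ for the value at $s_0$. We write $\pi\preceq\pi'$ if $V^\pi(P)\le V^{\pi'}(P)$ for every model $P$.

The data are $m$ independent successors of each uncertain pair, as in the experiments of [1]. An *estimator* assigns a real number $\hat V^\pi$ to every policy. It may use the task, $p$, the data and independent randomness. The *Bellman estimator* is $V^\pi(\hat P)$, where $\hat P$ consists of the empirical frequencies.

The *fairness* $\phi$ and the *violation rate* $\varepsilon$ of an estimator on a task are

$$\phi=\inf_{P,\ V^\pi(P)>V^{\pi'}(P)}\Pr\nolimits_P(\hat V^\pi>\hat V^{\pi'}),\qquad \varepsilon=\sup_{P,\ \pi\preceq\pi'}\Pr\nolimits_P(\hat V^\pi>\hat V^{\pi'}).$$

Both range over $p$-regular models and over pairs of policies fixed before the data are drawn. An estimator is *monotone* if $\varepsilon=0$.

Some such condition is needed, because independent uniform scores that ignore the data have $\phi=1/2$. The condition holds whenever one order-preserving functional, chosen from the data in any way, is applied to all the functions $P\mapsto V^\pi(P)$. This covers the examples in Section 1. It generally fails for the jackknife and for separate Monte Carlo rollouts of each policy.

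## 3 Unfairness of Monotone Value Estimators

We first identify a pattern of comparisons that no monotone ranking can get right simultaneously. We then realise the pattern, in an acyclic task and in a cyclic one, with models that are hard to distinguish.

### 3.1 Reducing to Crossing Pairs of Policies

**Definition 3.1.** Let $(\pi_z,\pi'_z)_{z\in Z}$ be a finite family of pairs of policies. Indices $y$ and $z$ *cross* if $\pi_y\preceq\pi'_z$ and $\pi_z\preceq\pi'_y$.

This is the pattern of the standard example of Dushnik and Miller [6]. The averaging below adapts the usual lower bound on its fractional dimension [7].

**Lemma 3.2.** *Suppose two independent uniform indices fail to cross with probability at most $\rho$. Let $P_*$ and $(P_z)_{z\in Z}$ be $p$-regular models. Suppose the law of the data under each $P_z$ has chi-square divergence at most $\chi$ from its law under $P_*$. Then for every estimator with violation rate $\varepsilon$, some $z$ satisfies*

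$$\Pr\nolimits_{P_z}(\hat V^{\pi_z}>\hat V^{\pi'_z})\le u+\sqrt{\chi u},\qquad u=\sqrt{\rho+2\varepsilon}.$$

*Proof.* Let $E_z$ be the displayed event. On $E_y\cap E_z$ we have $\hat V^{\pi_y}+\hat V^{\pi_z}>\hat V^{\pi'_y}+\hat V^{\pi'_z}$. Hence $\hat V^{\pi_y}>\hat V^{\pi'_z}$ or $\hat V^{\pi_z}>\hat V^{\pi'_y}$. If $y$ and $z$ cross, it follows that $\Pr_{P_*}(E_y\cap E_z)\le2\varepsilon$.

Let $X$ be the fraction of the events $E_z$ that occur. Under $P_*$,

$$\mathbb E[X]^2\le\mathbb E[X^2]\le\rho+2\varepsilon,$$

so $\Pr_{P_*}(E_z)\le u$ for some $z$. Let $\ell$ be the likelihood ratio of the data under $P_z$ against $P_*$. By Cauchy–Schwarz,

$$\Pr\nolimits_{P_z}(E_z)-\Pr\nolimits_{P_*}(E_z)=\mathbb E_{P_*}[(\ell-1)1_{E_z}]\le\sqrt{\chi u}.\qquad\square$$

Only the order of the estimates matters here. The lemma therefore also applies to a ranking whose ties have been broken, provided $\varepsilon$ is measured after tie-breaking.

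### 3.2 Crossing Pairs in Acyclic Tasks

The *corridor task* has $K$ stages. At $s_0$ the agent either stops or enters the first stage. At stage $l$ it chooses corridor 0 or corridor 1. Each corridor has $L$ uncertain steps, and each step either advances or ends in $\bot$. Both corridors lead to the next stage. The only non-zero reward is 1, paid after stage $K$.

This task is acyclic and has $2KL$ uncertain pairs. All rewarded trajectories have the same length, so we omit their common discount factor.

**Theorem 3.3.** *Let $mp\ge1$, $K\ge1$ and $L=\lceil1100\,mp\rceil$. For every monotone estimator on the corridor task, there are a $p$-regular model $P$ and policies $\pi,\pi'$ such that*

$$V^\pi(P)=(4/3)^K\,V^{\pi'}(P)>0\qquad\text{and}\qquad\Pr\nolimits_P(\hat V^\pi>\hat V^{\pi'})\le2e^{-K/64}.$$

*Proof.* For each route $z\in\{0,1\}^K$ define two policies.

- $\pi_z$ enters with probability $(2/17)^K$ and then follows $z$.
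- $\pi'_z$ always enters. At stage $l$ it takes corridor $z_l$ with probability $1/17$ and the other corridor with probability $16/17$.

*Crossing.* In an arbitrary model, let $X_{l,c}$ be the probability of passing corridor $c$ of stage $l$. If $y$ and $z$ have Hamming distance $d\ge K/4$, then counting only route $z$ gives

$$V^{\pi'_y}\ge\frac{16^d}{17^K}\prod_lX_{l,z_l}\ge\Big(\frac2{17}\Big)^K\prod_lX_{l,z_l}=V^{\pi_z}.$$

By symmetry, $y$ and $z$ cross. Hoeffding's inequality lets us take $\rho=e^{-K/8}$.

*Models.* In $P_*$ every step advances with probability $p$. In $P_z$ this probability is raised to $q=2^{5/L}p\le1/2$ on route $z$. All these models are $p$-regular. Under $P_z$, corridors on the route are passed with probability $32p^L$ and the others with probability $p^L$. Hence

$$V^{\pi_z}(P_z)=(64p^L/17)^K,\qquad V^{\pi'_z}(P_z)=(48p^L/17)^K,$$

which have the stated ratio.

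*Divergence.* Since $2^x\le1+x$ on $[0,1]$, we have $q-p\le5p/L$. Only $mKL$ observations change their law. One plus the chi-square divergence is therefore

$$\Big(1+\frac{(q-p)^2}{p(1-p)}\Big)^{mKL}\le\exp\Big(\frac{100\,mpK}{3L}\Big)\le e^{K/32}.$$

Apply Lemma 3.2 with $u=e^{-K/16}$ and $\chi=e^{K/32}$. $\square$

The theorem assumes nothing about the distributions of the individual estimates. A monotone estimator does not escape it by making each of them free of skewness.

### 3.3 Crossing Pairs in a Task with Cycles

Cycles allow one uncertain pair to be used twice. Values then contain square terms, and crossing pairs occur arbitrarily close to a single model.

The *coin task* has seven states: $s_0$, two coins $c_1,c_2$, and four outcomes $o_i^\pm$.

- At $s_0$ the agent chooses a coin.
- From $c_i$ it moves to $o_i^\pm$ with probability $(1\pm x_i)/2$ and receives reward $\pm1$.
- At an outcome it chooses between moving to $c_1$, moving to $c_2$ and stopping.

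All other rewards are zero. A model is a point $x\in[-1,1]^2$, with Euclidean norm $|x|$. Positive and negative rewards are exactly balanced at $x=0$.

Fix $0<t\le\gamma^2/8$. For a $2\times2$ matrix $M$ with entries in $[-1,1]$, define a policy $\pi[M]$. It chooses the first coin uniformly. From $o_i^\pm$ it moves to $c_j$ with probability $t\gamma^{-2}(1\pm M_{ij})$, and it stops with the remaining probability.

**Lemma 3.4.** *For every $x\in[-1,1]^2$,*

$$V^{\pi[M]}(x)=\frac{\gamma}{2(1-2t)}\Big(x_1+x_2+t\big(x^\top Mx+r\big)\Big)\quad\text{with}\quad|r|\le32\,t|x|^2.$$

*Proof.* Let $v_i$ be the value at $c_i$. The Bellman equation gives

$$v_i=x_i+t\sum_j(1+x_iM_{ij})v_j.\tag{1}$$

Thus $\|v-x\|_\infty\le4t\|v\|_\infty$. As $4t\le1/2$, we obtain $\|v\|_\infty\le2\|x\|_\infty$ and $\|v-x\|_\infty\le8t\|x\|_\infty$. Summing (1) over $i$ gives

$$(1-2t)(v_1+v_2)=x_1+x_2+t\,x^\top Mv.$$

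The value at $s_0$ is $\gamma(v_1+v_2)/2$. The remainder $r=x^\top M(v-x)$ is a sum of four terms, each at most $8t|x|^2$ in absolute value. $\square$

The matrices in the next proof are a version of the known realisation of standard examples by inclusion of discs (see [8]).

**Theorem 3.5.** *For every $\gamma\in(0,1)$ and $\delta>0$ there is $c>0$ with the following property. For every $m\ge1$ and every estimator on the coin task with violation rate $\varepsilon$, there are a $\frac14$-regular model $P$ and policies $\pi,\pi'$ such that*

$$V^\pi(P)-V^{\pi'}(P)\ge c/m\qquad\text{and}\qquad\Pr\nolimits_P(\hat V^\pi>\hat V^{\pi'})\le\sqrt{2\varepsilon}+\delta.$$

*Hence $\phi\le\sqrt{2\varepsilon}$ for every estimator, and $\phi=0$ for every monotone estimator.*

*Proof.* Choose $N\ge\max(4,9/\delta^2)$ unit vectors $w_1,\dots,w_N\in\mathbb R^2$, no two of them parallel. Put

$$\eta=\tfrac12\Big(1-\max_{y\ne z}|\langle w_y,w_z\rangle|\Big)>0,\qquad M_z=w_zw_z^\top-(1-\eta/2)I,\qquad t=\frac{\gamma^2\eta}{128}.$$

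Each $M_z$ has operator norm at most 1, so its entries lie in $[-1,1]$. Let $\pi_z=\pi[M_z]$ and $\pi'_z=\pi[-M_z]$.

*Crossing.* For $y\ne z$, the largest eigenvalue of $w_yw_y^\top+w_zw_z^\top$ is $1+|\langle w_y,w_z\rangle|\le2-2\eta$. Hence

$$x^\top(-M_y-M_z)x\ge\eta|x|^2\quad\text{for all }x.$$

The two remainders from Lemma 3.4 total at most $64t|x|^2\le\eta|x|^2/2$. So $\pi_z\preceq\pi'_y$ whenever $y\ne z$, and we may take $\rho=1/N$.

*Models.* Let $P_*$ be $x=0$, and let $P_z$ be $x=w_z/\sqrt{Nm}$. These models are $\frac14$-regular. Since $2w_z^\top M_zw_z=\eta$, Lemma 3.4 gives

$$V^{\pi_z}(P_z)-V^{\pi'_z}(P_z)\ge\frac{\gamma t\eta}{4Nm}.$$

*Divergence.* The chi-square divergence is $\prod_i(1+x_i^2)^m-1\le e^{1/N}-1\le2/N$. In Lemma 3.2 we have $u\le\sqrt{2\varepsilon}+N^{-1/2}$ and $u\le2$. The resulting probability is at most $\sqrt{2\varepsilon}+3N^{-1/2}\le\sqrt{2\varepsilon}+\delta$. $\square$

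In particular, any estimator that is never worse than guessing on this task has violation rate at least $1/8$.

The order $1/m$ of the gap is optimal. On a fixed task, the second derivatives of $V^\pi(P)$ in $P$ are bounded uniformly over policies and models. The Bellman estimate of a gap $\Delta>0$ is therefore $\Delta$, plus a term linear in $\hat P-P$, plus a remainder of expected absolute value $O(1/m)$. By the Berry–Esseen theorem, the linear term is non-negative with probability at least $1/2-O((mp)^{-1/2})$. By Markov's inequality, the comparison is then correct with probability at least $1/2-o(1)$ whenever $m\Delta\to\infty$.

## 4 Fairness in Acyclic Tasks, and Countermeasures

In this section tasks are acyclic and $mp\ge1$.

A *world* is a deterministic model $\omega\in\Omega=S_1\times\dots\times S_n$. Identify a model $P$ with the vector $P(\omega)=\prod_iP_i(\omega_i)$. A trajectory uses each pair at most once, so all successors can be drawn in advance. This gives

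$$V^\pi(P)=\sum_\omega P(\omega)V^\pi(\omega)=\langle P,V^\pi\rangle.\tag{2}$$

This representation underlies trajectory trees [9], and was applied to the Bellman estimator in [10].

Any random vector $Q\ge0$ computed by the agent defines a monotone estimator $\langle Q,V^\pi\rangle$. Call $Q$ *$\alpha$-fair for $P$* if

$$\Pr(\langle Q,f\rangle>0)\ge\alpha\quad\text{for every fixed }f\text{ with }\langle P,f\rangle>0.$$

If this holds under every $p$-regular model, then taking $f=V^\pi-V^{\pi'}$ shows that $\phi\ge\alpha$.

### 4.1 Impact of More Observations and of Reward Shaping

**Lemma 4.1.** *Suppose $Q^{(1)},\dots,Q^{(k)}$ are independent and each $Q^{(j)}$ is $\alpha$-fair for $P^{(j)}$. Then $\bigotimes_jQ^{(j)}$ is $\alpha^k$-fair for $\bigotimes_jP^{(j)}$.*

*Proof.* Let

$$F_j=\big\langle Q^{(1)}\otimes\dots\otimes Q^{(j)}\otimes P^{(j+1)}\otimes\dots\otimes P^{(k)},f\big\rangle,$$

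and suppose $F_0>0$. Condition on $Q^{(1)},\dots,Q^{(j-1)}$. Then $F_{j-1}$ and $F_j$ are the values of one fixed linear functional at $P^{(j)}$ and at $Q^{(j)}$. Hence $\Pr(F_j>0)\ge\alpha\Pr(F_{j-1}>0)$. $\square$

**Lemma 4.2.** *In a $p$-regular model, each $\hat P_i$ is $\frac1{16}$-fair for $P_i$.*

*Proof.* We use the fourth moment method [11]. The error $X=\langle\hat P_i-P_i,f\rangle$ is the mean of $m$ independent copies of a centred variable $\zeta$ with some variance $v$. If $v=0$, there is nothing to prove.

Otherwise regularity gives $\zeta^2\le v/p$, and so

$$\mathbb E[X^4]\le\Big(3+\frac1{mp}\Big)\frac{v^2}{m^2}\le4\,\mathbb E[X^2]^2.$$

Hölder's inequality gives $\mathbb E[|X|]^2\ge\mathbb E[X^2]^3/\mathbb E[X^4]\ge\mathbb E[X^2]/4$. Since $\mathbb E[X_+]=\mathbb E[|X|]/2$, Cauchy–Schwarz gives $\Pr(X>0)\ge\mathbb E[X_+]^2/\mathbb E[X^2]\ge1/16$. $\square$

The Bellman estimator therefore has fairness at least $16^{-n}$. More data cannot improve the order of this exponent. The product structure found in [1] also occurs in the *difference* of two values, where the relative error of each factor need not decrease with $m$.

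**Theorem 4.3.** *Let $m\ge108$ and $mp\ge1$. The worst fairness of the Bellman estimator over acyclic tasks with at most $n$ uncertain pairs lies between $16^{-n}$ and $\sqrt2\,e^{-\lfloor n/2\rfloor/1728}$. Potential-based reward shaping does not change it.*

*Proof.* The lower bound follows from Lemmas 4.1 and 4.2.

For the upper bound, put $k=\lfloor n/2\rfloor$ and $\xi=6/\sqrt{m+36}\le1/2$. Take states $s_i^+,s_i^-$ for $1\le i\le k+1$. At $s_0$, action $a^\pm$ leads to $s_1^\pm$. For $i\le k$, state $s_i^\pm$ leads to $s_{i+1}^+$ with probability $q_i^\pm=(1\pm\xi)/2$, and otherwise to $s_{i+1}^-$. The last two states lead to $\bot$. Leaving $s_{k+1}^+$ pays 1, action $a^-$ pays $\frac12\gamma^{k+1}\xi^k$, and all other rewards are zero.

Each layer multiplies the difference between the values of its two states by $\gamma(q_i^+-q_i^-)$. The estimated advantage of $a^+$ over $a^-$ is therefore

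$$\gamma^{k+1}\xi^k\Big(\prod_{i=1}^k(1+U_i)-\frac12\Big),\qquad U_i=\frac{\hat q_i^+-\hat q_i^-}{\xi}-1.\tag{3}$$

The true advantage is obtained by setting every $U_i=0$, and is positive.

The $U_i$ are independent and centred, with variance $(1-\xi^2)/(2m\xi^2)=1/72$. A Bernoulli variable with mean in $[1/4,3/4]$ has negative fourth cumulant, so $\mathbb E[U_i^4]\le3/72^2$. We next use the inequality

$$\sqrt{|1+u|}\le1+\frac u2-\frac{u^2}{12}+u^4,$$

which holds for all real $u$:

- For $|u|\le1$, we have $1+u/2-\sqrt{1+u}=u^2/\big(2(1+\sqrt{1+u})^2\big)\ge u^2/12$.
- For $u>1$, use $\sqrt{1+u}\le1+u/2$.
- For $u<-1$, use $\sqrt{|u|-1}\le|u|/2$ and $|u|+u^2/12\le1+u^4$.

Thus $\mathbb E\sqrt{|1+U_i|}\le1-1/1728$. By Markov's inequality, (3) is non-negative with probability at most $\sqrt2\,e^{-k/1728}$.

Finally, shaping adds $\gamma\Psi(s')-\Psi(s)$ to each reward, where $\Psi(\bot)=0$. These terms telescope [2]. In every model, including $\hat P$, all policy values shift by the same amount $-\Psi(s_0)$. No comparison changes, even if $\Psi$ depends on the data. $\square$

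### 4.2 Impact of Random Reweighting

A skewed error can be masked by larger symmetric noise. Here the noise must mask the error of every comparison, while keeping all the weights in (2) non-negative. Gaussian noise meets the first requirement but not the second.

We therefore clip the Gaussian noise, cover the resulting error with a second Gaussian vector, clip that, and continue. The scheme is modelled on the iterated truncation of de Leeuw, Kahane and Katznelson [12], and is related to Maurey's factorisation theorems [13]. Neither result is needed in the proof.

Below, $\circ$ is the entrywise product, $\mathbf 1$ is the all-ones vector, and matrices are compared in the positive semidefinite order.

**Lemma 4.4.** *Let $0<\sigma<1$, and let $\Sigma_0$ be a positive semidefinite matrix whose diagonal entries are at most $\sigma^2$. There is a centred random vector $h$ with*

$$\|h\|_\infty\le\tfrac23\,\sigma^{1/3}\sqrt{\ln(1/\sigma)}<\tfrac12$$

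*and the following property. If $\Lambda$ is independent of $h$, with $\mathbb E[\Lambda]=\mathbf 1$ and $\mathrm{Cov}[\Lambda]\le\Sigma_0$, then every fixed $g$ with $\langle\mathbf 1,g\rangle>0$ satisfies*

$$\Pr\big(\langle\Lambda\circ(\mathbf 1+h),g\rangle>0\big)\ge\tfrac12-5\sigma^{2/3}.$$

*Proof.* **Construction.** Put $t=2\sqrt{\ln(1/\sigma)}$, $\sigma_j=\sigma(2\sigma)^j$ and $\beta=6\sigma^{2/3}$. For $j=0,1,\dots$, take independent vectors $G_j\sim\mathcal N(0,\Sigma_j)$. Let $H_j$ be $G_j$ with each coordinate clipped to $[-t\sigma_j,t\sigma_j]$, and set

$$\Sigma_{j+1}=\mathrm{Cov}[G_j-H_j]+\Sigma_0\circ\mathrm{Cov}[H_j].$$

These matrices are deterministic. They are positive semidefinite by the Schur product theorem.

The diagonal entries of $\Sigma_j$ are at most $\sigma_j^2$, by induction. Indeed, a standard normal variable $Z$ with density $\varphi$ satisfies

$$\mathbb E\big[(|Z|-t)_+^2\big]=2\int_0^\infty y^2\varphi(y+t)\,dy\le e^{-t^2/2}=\sigma^2.$$

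So each of the two terms of $\Sigma_{j+1}$ has diagonal entries at most $\sigma^2\sigma_j^2$, and $2\sigma^2\sigma_j^2\le\sigma_{j+1}^2$.

Define

$$h=\beta^{-1}\sum_{j\ge0}(4\sigma)^{-j}H_j.$$

This vector has a symmetric distribution, and $\|h\|_\infty\le2t\sigma/\beta$, which is the stated bound. The bound is below $1/2$ because $\sigma^{2/3}\ln(1/\sigma)\le3/(2e)$.

**Choice of a level.** We may take $\Lambda$ independent of all the $G_j$. Write

$$\Lambda\circ H_j-G_j=(H_j-G_j)+(\Lambda-\mathbf 1)\circ H_j.$$

The second term has mean zero given $G_j$, so the two terms are uncorrelated. Hence

$$\mathbb E\big[\langle\Lambda\circ H_j-G_j,g\rangle^2\big]\le g^\top\mathrm{Cov}[G_j-H_j]\,g+\mathbb E\big[(H_j\circ g)^\top\Sigma_0(H_j\circ g)\big]=g^\top\Sigma_{j+1}g.\tag{4}$$

Let $u_j=(4\sigma)^{-j}(g^\top\Sigma_jg)^{1/2}$. If $u_0=0$, then $\langle\Lambda,g\rangle=\langle\mathbf 1,g\rangle$ almost surely, and the symmetry of $h$ proves the claim.

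Otherwise, since $u_j\le\sigma2^{-j}\|g\|_1\to0$, the sequence has a positive maximum $u_k$. Put $v=(4\sigma)^ku_k$ and

$$Z=\frac{\langle G_k,g\rangle}{v},\qquad Y=\frac{\langle\Lambda\circ H_k-G_k,g\rangle}{v},$$

$$W=\frac1{u_k}\sum_{j\ne k}(4\sigma)^{-j}\langle\Lambda\circ H_j,g\rangle,\qquad D=\frac{\beta}{u_k}\langle\Lambda-\mathbf 1,g\rangle.$$

Then

$$\langle\Lambda\circ(\mathbf 1+h),g\rangle=\langle\mathbf 1,g\rangle+\frac{u_k}{\beta}(Z+W+D+Y).$$

From (4) and $u_{k+1}\le u_k$ we get $\mathbb E[Y^2]\le16\sigma^2$. From $u_0\le u_k$ we get $\mathbb E[|D|]\le\beta$.

**Masking.** Condition on $\Lambda$. Then $D$ is fixed, $W$ is symmetric, and $Z$ is standard normal and independent of $W$. So $Z+W$ has a symmetric density bounded by $1/\sqrt{2\pi}$. Average over $\Lambda$ and apply Chebyshev's inequality to $Y$. For any $a>0$,

$$\Pr(Z+W+D+Y\ge0)\ge\Pr(Z+W+D\ge a)-\Pr(|Y|>a)\ge\frac12-\frac{a+\beta}{\sqrt{2\pi}}-\frac{16\sigma^2}{a^2}.$$

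Taking $a=4\sigma^{2/3}$ completes the proof. $\square$

For a set $B$ of uncertain pairs, write $P_B=\bigotimes_{i\in B}P_i$ and $\hat P_B=\bigotimes_{i\in B}\hat P_i$.

**Lemma 4.5.** *Suppose $0<\tau_B:=|B|/(mp)<1/2$. There is a random vector $h$, independent of the data and with law determined by $m$, $p$ and the successor sets, such that $Q_B=\hat P_B\circ(\mathbf 1+h)$ has the following properties. Under every $p$-regular model it is non-negative, has mean $P_B$, and is $(\frac12-7\tau_B^{1/3})$-fair for $P_B$.*

*Proof.* Let $\Lambda=\hat P_B/P_B$ entrywise, and let $J$ denote an all-ones matrix of the appropriate size. Then $\mathbb E[\Lambda]=\mathbf 1$. The multinomial second moments give

$$\mathbb E[\Lambda\Lambda^\top]=\bigotimes_{i\in B}\Big(\big(1-\tfrac1m\big)J+\tfrac1m\,\mathrm{diag}(1/P_i)\Big)\le\bigotimes_{i\in B}\Big(J+\frac I{mp}\Big),$$

because tensor products preserve the order of positive semidefinite matrices.

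Let $\Sigma_0$ be the right-hand side minus $J$. It does not depend on $P$, and $\mathrm{Cov}[\Lambda]\le\Sigma_0$. Its diagonal entries equal $(1+\frac1{mp})^{|B|}-1\le2\tau_B$.

Apply Lemma 4.4 with $\sigma^2=2\tau_B$ and $g=P_B\circ f$. We have $\langle\mathbf 1,g\rangle=\langle P_B,f\rangle$ and $\langle\Lambda\circ(\mathbf 1+h),g\rangle=\langle Q_B,f\rangle$. The fairness bound follows since $5\cdot2^{1/3}<7$. The other two claims follow from $\|h\|_\infty<1/2$ and $\mathbb E[h]=0$. $\square$

Let $\phi^*(n,m,p)$ be the infimum, over acyclic tasks with at most $n$ uncertain pairs, of the supremum of $\phi$ over monotone estimators.

**Theorem 4.6.** *There are absolute constants $c,C>0$ such that, for $p\le1/4$, $mp\ge1$ and $\tau=n/(mp)$,*

$$\max\Big\{\tfrac14e^{-C\tau},\ \tfrac12-7\tau^{1/3}\Big\}\ \le\ \phi^*(n,m,p)\ \le\ 3e^{-c\tau}.$$

*On every such task, the lower bound is achieved by a monotone estimator that is unbiased, linear in the rewards, and consistent as $m\to\infty$.*

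*Proof.* For the upper bound, apply Theorem 3.3 with $K=\lfloor n/(2L)\rfloor$. Its probability bound is trivial when $K=0$. Since $L\le1101\,mp$, we have $2e^{-K/64}\le3e^{-c\tau}$ with $c=1/(128\cdot1101)$.

The bound $\frac12-7\tau^{1/3}$, when positive, follows from Lemma 4.5 with $B$ the set of all uncertain pairs.

For the exponential lower bound, put $c_0=28^{-3}$ and $C=c_0^{-1}\ln16$.

- If $c_0mp<1$, then $n<\tau/c_0$. By Lemmas 4.1 and 4.2, the Bellman estimator has fairness at least $16^{-n}\ge e^{-C\tau}$.
- Otherwise, split the uncertain pairs into at most $1+2\tau/c_0$ blocks, each of size at most $\lfloor c_0mp\rfloor$. Lemma 4.5 gives independent $\frac14$-fair vectors for the blocks. By Lemma 4.1, their tensor product gives fairness at least $4^{-1-2\tau/c_0}=\frac14e^{-C\tau}$.

Use whichever construction has the larger bound. Each has the form $\langle Q,V^\pi\rangle$, where $Q\ge0$ has mean $P$ and does not depend on the rewards. It is therefore monotone, unbiased and linear in the rewards. For large $m$ a single block is used and $\|h\|_\infty\to0$, which gives consistency. $\square$

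## 5 Conclusion and Future Work

The worse-than-random comparisons observed in [1] cannot be eliminated by any estimator that respects dominance. In acyclic tasks with large $n$, order $n/p$ observations per pair are necessary and sufficient for a monotone estimator to guarantee fairness 0.49. No sample size gives the Bellman estimator this guarantee, and potential-based shaping leaves its comparisons unchanged. With cycles, two uncertain pairs are enough to rule out any positive guarantee for monotone estimators.

Two questions remain open. The estimator of Theorem 4.6 sums over exponentially many worlds, and we do not know whether its guarantee can be achieved in polynomial time. We also have not determined whether the term $\tau^{1/3}$ is optimal as $\tau\to0$.
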